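# Sharp Sparsity Bounds for Group Lasso Exemplar Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Askari, Ramchandran and El Ghaoui select exemplars from $n$ points in $\mathbb R^d$ by running Frank-Wolfe on a self-representation problem over a $q$-norm group lasso ball of radius $\beta$. We ask how close to optimal any solution with $k$ exemplars can be. The answer depends on the arithmetic of the dual exponent $p=q/(q-1)$.

For $d\ge2$, the number of exemplars needed for an exact optimum is bounded independently of $n$ **if and only if $p$ is an even integer**. The sharp bound is then $N=\binom{d+p-1}{p}$. For every other $q$, including $1$ and $\infty$, planar data can force all $n$ points to be selected.

For $q=2$, $k\le N$ and data in the unit ball, the worst-case optimality gap is $\beta^2(1/k-1/N)$ up to absolute constants. For fixed $d$ and finite non-even $p$, the gap is $\Theta(nk^{-1-(2p-1)/(d-1)})$ on unit vectors that are close enough to uniformly distributed, when $\beta$ is a fixed fraction of an explicit critical radius. For $q>2$ this exponent is also the worst case. The lower bounds apply to every feasible method that adds one exemplar per iteration.

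## 1 Introduction

### 1.1 Overview

Exemplar selection summarizes a data set by a few of its own points. A standard convex approach writes every point as a linear combination of the data and bounds the sum of the $q$-norms of the coefficient rows. The non-zero rows are the exemplars.

Frank-Wolfe Sparse Representation (FWSR), due to Cheng et al. [1], solves this problem for $q\in\{1,2,\infty\}$ and activates at most one row per iteration. They prove linear convergence for $\beta>n$, where the identity matrix is feasible. For smaller radii they rely on the usual sublinear rate. They also report that $q=2$ generally works best.

Could a better method do much better at small radii? Any such method is limited by the best solution with $k$ non-zero rows. We determine how good that solution is. Among the three norms, $q=2$ turns out to be the only one for which the dimension bounds the number of exemplars needed at the optimum.

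### 1.2 Paper contribution

In this work, we

1. Characterize the $q$ for which an exact optimum needs a number of exemplars independent of $n$, and find the exact worst-case number (Theorem 1).
2. Find the worst-case gap for $q=2$ and data in the unit ball, for all $d\ge2$ and $k$, within a factor of 64. The $O(\beta^2/k)$ guarantee of FWSR is optimal up to a constant for all $k\le d(d+1)/4$ (Theorem 2).
3. Prove a polynomial lower bound on the gap for all non-even $p$, on nearly uniform data in fixed dimension. This rules out a linear rate independent of $n$ at small radii (Theorem 3).
4. Prove an upper bound for $q>1$ and arbitrary data, and show that the exponent in Theorem 3 is sharp (Theorem 4 and Corollary 1).

The lower bounds take the optional translation penalty of [1] to be zero.

## 2 Related Literature

Group lasso self-representation was proposed for column selection by Bien, Xu and Mahoney [2] and for exemplar selection by Elhamifar, Sapiro and Vidal [3].

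Clarkson [4] and Jaggi [5] showed that Frank-Wolfe reaches a gap of $O(1/k)$ with $k$ atoms, and that this is optimal on a simplex. Their example uses orthonormal vectors, so for data in $\mathbb R^d$ it says nothing once $k\ge d$. Our lower bounds continue to $k$ of order $d^2$ for $q=2$, and to arbitrarily large $k$ in the plane for non-even $p$.

For $q=2$, Shenouda et al. [6, Theorem 11] bound the support of an equality-constrained multi-task lasso solution by a product of two ranks, which here is $d^2$. The upper bound $d(d+1)/2$ is classical in optimal design [7], which Sagnol and Pauwels [8] connect to the group lasso. We do not claim that bound as new. Our sharpness example for general even $p$ starts from Hilbert's representation of $|y|^p$ as a sum of powers of linear forms; see [9].

Even exponents are known to be special in the geometry of $L_p$. The closest work approximates a function $y\mapsto\sum_i|\langle a_i,y\rangle|^p$ uniformly using $k$ terms. Bourgain, Lindenstrauss and Milman [10] and Matoušek [11] treat $p=1$. Li, Lin and Woodruff [12] prove lower bounds with exponent $(d+2p)/(2(d-1))$ for non-even $p$, and nearly match them for odd $p$.

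Those lower bounds do not directly bound our gap. Our objective is a single average, in which errors of opposite sign can cancel, and all $kn$ coefficients may be refitted. Our exponent is also different in general. We use the spherical harmonic multipliers of [10, 12], together with a transport inequality of Peyre [13], to build a dual certificate against each set of exemplars.

Our upper bound follows the method of partitioning, matching moments and sampling in [11, 12]. For integer $p$ its rate is the square of the $L_2$ approximation rate for shallow networks due to Makovoz [14] and Siegel and Xu [15]. We need a version for real $p$ and arbitrary input measures that preserves the group lasso budget exactly.

## 3 Problem Formulation

### 3.1 Notation

The data matrix is $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$, with $d\ge2$. We write $X^{(i)}$ for row $i$ of $X$ and $|\cdot|$ for the Euclidean norm. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. We call $p$ *even* if $p\in\{2,4,6,\dots\}$, and *non-even* otherwise. For finite $p$, let $J(x)=|x|^{p-1}\operatorname{sign}(x)$.

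Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{d-1}$. For finite $p$ and any unit vector $u$, put
$$\kappa=\int|\langle u,y\rangle|^p\,d\sigma(y).$$
The Wasserstein distances for the Euclidean metric are $W_1$ and $W_2$. Unless stated otherwise, $c,C>0$ depend only on $d$ and $p$, and may change from line to line.

### 3.2 Objective

We study
$$f^*=\min_X f(X),\qquad f(X)=\|AX-A\|_F^2,\qquad\text{subject to }\sum_{i=1}^n\|X^{(i)}\|_q\le\beta. \tag{1}$$
The *gap with $k$ exemplars* is
$$\Delta_k=\min\{f(X): X\text{ is feasible and has at most $k$ non-zero rows}\}-f^*.$$

If the iterate $X_t$ of an algorithm is feasible and has at most $t$ non-zero rows, then
$$f(X_t)-f^*\ge\Delta_t. \tag{2}$$
This covers FWSR and its away-step, pairwise and fully corrective variants started at $0$.

In [1] the data are centered and augmented with a row $\eta\mathbf 1^\top$. Our upper bounds apply to the augmented matrix, with $d+1$ in place of $d$. Our lower bounds use $\eta=0$.

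Centering is no obstacle, because replacing $(A,\beta)$ by $([A,-A],2^{1/q}\beta)$ doubles every $\Delta_k$. To see this in one direction, use the coefficient rows $[X,-X]$. In the other, merge opposite rows and average opposite columns with the appropriate signs, and use convexity.

## 4 Contributions

### 4.1 Exact Solutions

**Theorem 1.**

**(a)** *Let $p$ be even and $N=\binom{d+p-1}{p}$. Then $\Delta_N=0$ for every $A$ and $\beta$. There are unit-norm data in $\mathbb R^d$ and a radius for which $\Delta_{N-1}>0$.*

**(b)** *Let $p\in[1,\infty]$ be non-even. Let the data be the vertices of a regular $n$-gon on the unit circle, with $n$ odd and sufficiently large in terms of $p$. For every $\beta>0$ with $f^*>0$, every minimizer of (1) has $n$ non-zero rows.*

The proof is in Appendix A. The exceptional norms are thus $q=2,\frac43,\frac65,\dots$. On a large odd polygon with $f^*>0$, three exemplars attain the optimum for $q=2$ and five attain it for $q=4/3$. For $q=1$, $3/2$ or $\infty$, every point is needed.

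### 4.2 Convergence Rate for $q=2$

**Theorem 2.** *Let $q=2$, $N=d(d+1)/2$ and $1\le k\le N$. If all $|a_i|\le1$, then for every $\beta$,*
$$\Delta_k\le4\beta^2\Big(\frac1k-\frac1N\Big).$$
*There is a set of $N$ unit vectors in $\mathbb R^d$, independent of $k$ and $\beta$, for which*
$$\Delta_k\ge\frac{\beta^2}{16}\Big(\frac1k-\frac1N\Big)\qquad\text{whenever }\ \beta^2\le\min\{Nd/4,\ 4k(d+1)\}.$$

The proof is in Appendix B. The hard data are the edge directions of a regular simplex. The radius $\beta=1$ is admissible for all $k$ at once.

### 4.3 Convergence Rate for Non-even $p$

Define an exponent and a critical radius by
$$s=1+\frac{2p-1}{d-1},\quad \beta_1=\kappa^{-1/p}n^{1/q}\quad(q>1),\qquad\qquad s=\frac2{d-1},\quad\beta_1=n\quad(q=1).$$
For nearly uniform data, Appendix C shows that $f^*/n\approx(1-\beta/\beta_1)^2$ when $\beta\le\beta_1$.

**Theorem 3.** *Let $p\in[1,\infty]$ be non-even. Let the $a_i$ be unit vectors with empirical measure $\mu$, and let $\beta=\tau\beta_1$ with $0<\tau<1$. For every $k\ge1$,*
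$$\frac{\Delta_k}{n}\ge c\,\tau^2(1-\tau)\,k^{-s}-C\,W_1(\mu,\sigma).$$

**Theorem 4.** *Let $1<q\le\infty$ and $\bar q=\max\{q,2\}$. Let $A$ and $\beta$ be arbitrary with $f^*>0$, and let $X^*$ be a minimizer. For every $k\ge1$,*
$$\Delta_k\le CV^2k^{-s},\qquad V=n^{1/2-1/\bar q}\sum_i|a_i|\,\|X^{*(i)}\|_{\bar q}.$$
*If $q\ge2$ and all $|a_i|\le1$, then $\Delta_k\le C\beta^2n^{1-2/q}k^{-s}$ for every $\beta$, including when $f^*=0$.*

**Corollary 1.** *Fix $d$ and a non-even $p$.*

**(a)** *Fix $\tau$ in the setting of Theorem 3. There is $c_\tau>0$ such that $W_1(\mu,\sigma)\le c_\tau k^{-s}$ implies $\Delta_k=\Theta(nk^{-s})$, with constants depending only on $d,p,\tau$.*

**(b)** *If $2<q\le\infty$, the supremum of $\Delta_k/(\beta^2n^{1-2/q})$ over all finite data sets in the unit ball and all radii is $\Theta(k^{-s})$.*

The proofs are in Appendices C and D. Table 1 summarizes the results.

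| Norm | Exemplars for an exact optimum (worst case) | $\Delta_k/n$ on nearly uniform data |
|---|---|---|
| $q=2$ | $N=d(d+1)/2$ | $0$ for $k\ge N$ |
| even $p$ | $N=\binom{d+p-1}{p}$ | $0$ for $k\ge N$ |
| $q=\infty$ | $n$ | $\Theta(k^{-d/(d-1)})$ |
| finite non-even $p$ | $n$ | $\Theta(k^{-1-(2p-1)/(d-1)})$ |
| $q=1$ | $n$ | $\Theta(k^{-2/(d-1)})$ |

*Table 1: The $\Theta$ entries hold under the assumptions of Corollary 1(a).*

**Remark 1.** Random data are hard. Draw the $a_i$ independently from $\sigma$. Partitioning the sphere into $O(\epsilon^{1-d})$ cells of diameter $\epsilon$ gives
$$\mathbb E\,W_1(\mu,\sigma)\le\epsilon+C(\epsilon^{1-d}/n)^{1/2}.$$
Take $\epsilon=n^{-1/(d+1)}$. With probability at least $0.99$, Corollary 1(a) then applies to all $k\le c'_\tau n^b$ at once, where $b=1/(s(d+1))$.

**Remark 2.** Suppose a method covered by (2) satisfies $f(X_t)-f^*\le n^{O(1)}\nu^t$ on these data, for non-even $p$ and fixed $\tau$. Taking $t=\lfloor c'_\tau n^b\rfloor$ forces $1-\nu=O(n^{-b}\log n)$. The linear rate of [1] therefore has no extension to these radii with $\nu$ independent of $n$, even though $AA^\top/n\to I/d$. For $q=\infty$ and fixed $d$, the standard guarantee $O(\beta^2n/t)$ can be improved by at most a factor of order $t^{1/(d-1)}$.

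**Remark 3.** These results do not exclude linear convergence at a rate that depends on $n$. The upper bounds are obtained by sparsifying a minimizer, and we do not claim that a Frank-Wolfe variant attains them.

## 5 Conclusion

The row norm decides whether low-dimensional data always have a sparse optimal self-representation. They do exactly when the dual exponent is even. For all other exponents, nearly uniform data below the critical radius force a polynomial gap, whose exponent we have determined. It remains open whether a greedy method can attain that exponent without first solving the convex problem.

# Supplementary material

## Appendix A: Exact Solutions Proof

### A.1 Prerequisites

The first two lemmas are standard convex duality and are used throughout.

**Lemma 1.** *If $X$ is feasible and its non-zero rows lie in $S\neq\emptyset$, then for every $Y\in\mathbb R^{d\times n}$,*
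$$f(X)\ge2\langle Y,A\rangle-\|Y\|_F^2-2\beta\max_{i\in S}\|Y^\top a_i\|_p.$$

*Proof.* Expand $\|A-AX-Y\|_F^2\ge0$. Then apply Hölder's inequality to $\langle Y,AX\rangle=\sum_i\langle Y^\top a_i,X^{(i)}\rangle$. ∎

**Lemma 2.** *For feasible $X$, put $R=A-AX=[r_1,\dots,r_n]$, $\lambda=\max_i\|R^\top a_i\|_p$ and $w_i=\|X^{(i)}\|_q$.*

*(i) $X$ is a minimizer if and only if $\langle R,AX\rangle=\beta\lambda$. All minimizers have the same $R$.*

*(ii) Let $X$ be a minimizer and $f^*>0$. Then $\lambda>0$, $\sum_iw_i=\beta$, and $\|R^\top a_i\|_p=\lambda$ whenever $w_i>0$. For $1<q<\infty$,*
$$X_{ij}=w_iJ(\langle a_i,r_j\rangle/\lambda). \tag{3}$$
*For $q=\infty$, (3) holds whenever $\langle a_i,r_j\rangle\ne0$.*

*(iii) Let $X$ be a minimizer, and let $\theta\ge0$ satisfy $\sum_i\theta_iw_i=\sum_iw_i$. Then $X'=\operatorname{diag}(\theta)X$ is feasible and $f(X')-f^*=\|AX'-AX\|_F^2$.*

*Proof.* The gradient is $-2A^\top R$, and the maximum of $\langle A^\top R,\cdot\rangle$ over the feasible set is $\beta\lambda$. Together with strict convexity of $f$ in $AX$, this gives (i).

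The columns of $R$ lie in the range of $A$, so $R\ne0$ implies $\lambda>0$. The rest of (ii) is the equality case of Hölder's inequality.

At any minimizer, $\langle R^\top a_i,X^{(i)}\rangle=\lambda w_i$ for every $i$. Hence $\langle R,AX'-AX\rangle=0$, which gives (iii). ∎

**Lemma 3.** *Let $p$ be even and $N=\binom{d+p-1}{p}$. There are unit vectors $u_1,\dots,u_N$ and positive weights $\alpha_i$ summing to $1$ such that the tensors $u_i^{\otimes p}$ are linearly independent and*
$$\sum_i\alpha_i\langle u_i,y\rangle^p=\kappa|y|^p\qquad\text{for all }y. \tag{4}$$

*Proof.* The forms $g_u=\langle u,\cdot\rangle^p$ span the $N$-dimensional space of forms of degree $p$. Their average $g=\int g_u\,d\sigma(u)=\kappa|\cdot|^p$ lies in the interior of the cone they generate. Otherwise some non-zero linear functional would be non-negative on every $g_u$ and non-positive on $g$, and so would vanish on every $g_u$.

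Thus $g$ is interior to the cone generated by finitely many $g_u$, $u\in U$. This remains true after a small perturbation of $U$.

The determinant of $(g,g_{u_1},\dots,g_{u_{N-1}})$ is a non-zero polynomial, homogeneous in each $u_i$. We may therefore perturb $U$ so that no $N-1$ of its forms have $g$ in their span.

By Carathéodory's theorem, $g$ is a positive combination of linearly independent forms $g_u$ with $u\in U$. There must be exactly $N$ of them. Integrating (4) against $\sigma$ gives $\sum_i\alpha_i=1$. ∎

**Lemma 4.** *Let $p$ be finite and non-even. For all large odd $n$, the matrix $\big(|\cos(2\pi(i-j)/n)|^p\big)_{i,j=1}^n$ is invertible.*

*Proof.* By [16, 3.631.9], $|\cos\theta|^p=\sum_{m\in\mathbb Z}\hat g_me^{2\mathrm im\theta}$, where
$$\hat g_m=\hat g_{-m}=\frac{\Gamma(p+1)}{2^p\,\Gamma(1+p/2+m)\,\Gamma(1+p/2-m)}\ne0.$$
For $m>p/2$, the reflection formula and the beta integral give
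$$\hat g_m=c_p\int_0^1(-x)^m\,x^{-p/2-1}(1-x)^p\,dx,\qquad c_p=-\frac{\sin(\pi p/2)}{2^p\pi}\ne0.$$
In particular, the coefficients are absolutely summable.

The matrix is circulant and $2$ is invertible modulo $n$. Its eigenvalues are therefore the numbers $n\sum_{m\equiv l\ (\mathrm{mod}\ n)}\hat g_m$ with $0\le l<n/2$. If $l>p/2$, summing two geometric series gives
$$\sum_{m\equiv l}\hat g_m=c_p(-1)^l\int_0^1\frac{x^l-x^{n-l}}{1+x^n}\,x^{-p/2-1}(1-x)^p\,dx\ne0.$$
For each of the finitely many $l\le p/2$, the sum tends to $\hat g_l\ne0$ as $n\to\infty$. ∎

### A.2 Main Proof

**Part (a), upper bound.** Suppose first that $f^*>0$. Take a minimizer $X$ and put $P(y)=\sum_iw_i\langle a_i,y\rangle^p$. By Lemma 2(ii), column $j$ of $AX$ is $\nabla P(r_j/\lambda)/p$, and $\sum_iw_i=\sum_jP(r_j/\lambda)$.

Carathéodory's theorem gives weights $w'\ge0$ that define the same $P$ and are supported on at most $N$ of the indices with $w_i>0$. Rescale each non-zero row by $w_i'/w_i$. This preserves both $AX$ and the sum of the row norms, so $\Delta_N=0$.

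Now suppose $f^*=0$ and $A\ne0$. Let $\beta_0\le\beta$ be the least radius with optimal value zero. Take minimizers with at most $N$ non-zero rows at radii increasing to $\beta_0$. Their values tend to zero, by comparison with a rescaled exact solution. Any limit point is an exact solution with at most $N$ non-zero rows.

**Part (a), sharpness.** Take $u_i$ and $\alpha_i$ from Lemma 3. For a positive probability vector $\mu$, consider the problem
$$\min_{Z\in\mathbb R^{N\times N}}\sum_j\mu_j\Big|u_j-\sum_iZ_{ij}u_i\Big|^2\quad\text{subject to}\quad\sum_i\Big(\sum_j\mu_j|Z_{ij}|^q\Big)^{1/q}\le b:=\frac1{2\kappa^{1/p}}. \tag{5}$$
Lemma 2 holds for (5), with all sums over $j$ weighted by $\mu_j$.

Let $\mu=\alpha$ and $Z_{ij}=\alpha_i\langle u_i,u_j\rangle^{p-1}/(2\kappa)$. By (4) and its gradient, the constraint is tight, $r_j=u_j/2$ and $\lambda=\kappa^{1/p}/2$. Both sides of the condition in Lemma 2(i) equal $1/4$, so $Z$ is optimal.

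By (3), every minimizer has entries $z_i\langle u_i,u_j\rangle^{p-1}$ for some scalars $z_i$. They satisfy $\sum_iz_i\langle u_i,u_j\rangle^p=1/2$ for all $j$. The matrix of this system is the Gram matrix of the $u_i^{\otimes p}$, which is invertible. So $Z$ is the only minimizer, and the gap with $N-1$ rows is positive.

Changing the $\mu_j$ by factors $1+O(\epsilon)$ changes the objective and the constraint norm by such factors. The gap is therefore continuous in $\mu$, and is positive for some rational $\mu$.

Repeat each $u_j$ exactly $n\mu_j$ times and set $\beta=bn^{1/q}$. Summing duplicate rows and averaging duplicate columns cannot increase the objective, the constraint norm or the number of non-zero rows. So (1) reduces to $n$ times (5), and $\Delta_{N-1}>0$.

**Part (b).** Let $q>1$. By the symmetry of the polygon,
$$\sum_iJ(\langle a_i,a_j\rangle)a_i=\Lambda a_j,\qquad \Lambda=\sum_i|\langle a_i,a_1\rangle|^p.$$
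Write $\beta=\tau n\Lambda^{-1/p}$. The matrix $X_{ij}=\tau J(\langle a_i,a_j\rangle)/\Lambda$ is feasible and satisfies $AX=\tau A$. So $f^*>0$ requires $\tau<1$. In that case $\lambda=(1-\tau)\Lambda^{1/p}$ and $\langle R,AX\rangle=\tau(1-\tau)n=\beta\lambda$, so $X$ is optimal.

Since $n$ is odd, no two data points are orthogonal. By (3), every minimizer has entries $z_iJ(\langle a_i,a_j\rangle)$, where $\sum_iz_i|\langle a_i,a_j\rangle|^p=\tau$ for all $j$. Lemma 4 forces $z_i=\tau/\Lambda>0$ for every $i$.

For $q=1$, write $\beta=\tau n$. Again $\tau<1$, and $X=\tau I$ is optimal by Lemma 2(i). The entries of $A^\top R=(1-\tau)A^\top A$ attain their largest absolute value only on the diagonal. Every minimizer is therefore diagonal, and $AX=\tau A$ forces $X=\tau I$. ∎

## Appendix B: Proof for $q=2$

**Upper bound.** By Theorem 1, there is a minimizer $X$ with at most $N$ non-zero rows. Write $AX=\sum_iw_iB_i$ over these rows, where $B_i=a_iX^{(i)}/w_i$ and $\|B_i\|_F\le1$.

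We merge weights at random, as in pivotal sampling [17]. When $m>k$ positive weights remain, take the two smallest, $w_i$ and $w_j$. Give their sum to one of the two indices, chosen with probability proportional to its weight.

This step preserves the total weight and the conditional mean of $\sum_iw_iB_i$. Its conditional variance is
$$w_iw_j\|B_i-B_j\|_F^2\le(w_i+w_j)^2\le4\beta^2/m^2.$$
Martingale increments are orthogonal, so Lemma 2(iii) gives
$$\Delta_k\le4\beta^2\sum_{m=k+1}^Nm^{-2}\le4\beta^2(1/k-1/N).$$

**Lower bound.** Identify $\mathbb R^d$ with $H=\mathbf 1^\perp\subset\mathbb R^{d+1}$. Take the $N$ points $a_{uv}=(e_u-e_v)/\sqrt2$ with $u<v$. Then $AA^\top=(N/d)I$ on $H$.

Write $\beta=\tau\sqrt{Nd}$. The assumption on $\beta$ says that $\tau\le1/2$ and $\tau^2d^2\le8k$. The matrix $X=\tau(d/N)A^\top A$ is feasible and satisfies $AX=\tau A$. Hence $f^*\le(1-\tau)^2N$.

Fix a set $S$ of $k<N$ pairs. Put $D=1/k-1/N$ and $\gamma=\tau dD/4$. Let $B$ be the symmetric matrix with zero diagonal whose entries are $\gamma$ on $S$ and $-\gamma k/(N-k)$ on all other pairs. Let $E$ be its compression to $H$. Since $\operatorname{tr}B=\mathbf 1^\top B\mathbf 1=0$,
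$$\operatorname{tr}E=0,\qquad a_{uv}^\top Ea_{uv}=-\gamma\quad(uv\in S),\qquad\|E\|_F^2\le\|B\|_F^2=\frac{2\gamma^2}D\le1.$$

So $M=(I+E)^{1/2}$ is defined. The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$, valid for $x\ge-1$, gives $\operatorname{tr}M\ge d-\gamma^2/D$.

For $Y=(1-\tau)MA$ and $uv\in S$, we have
$$\langle Y,A\rangle=(1-\tau)\frac Nd\operatorname{tr}M,\qquad\|Y\|_F^2=(1-\tau)^2N,\qquad\beta\|Y^\top a_{uv}\|_2=\tau(1-\tau)N\sqrt{1-\gamma}.$$
By Lemma 1 and $\sqrt{1-\gamma}\le1-\gamma/2$, every feasible $X$ supported on $S$ satisfies
$$f(X)-(1-\tau)^2N\ge(1-\tau)N\Big(\tau\gamma-\frac{2\gamma^2}{dD}\Big)=\frac{(1-\tau)\beta^2D}8\ge\frac{\beta^2D}{16}.\qquad∎$$

## Appendix C: Lower Bound Proof

The idea is to move the uniform measure slightly so that its $p$-th moment decreases in the direction of every chosen exemplar. The displaced points then serve as the matrix $Y$ in Lemma 1.

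### C.1 Prerequisites

In this subsection $p$ is finite and non-even. Define
$$T\psi(u)=\kappa^{-1}\int|\langle u,y\rangle|^p\psi(y)\,d\sigma(y).$$
The operator $T$ is self-adjoint and $T1=1$. Let $P_l$ be the projection of $L_2(\sigma)$ onto the spherical harmonics of degree $l$. We use two published results.

**Fact 1** ([12, Lemma 2.1]). For even $l\ge2$, $T$ acts on harmonics of degree $l$ as a scalar of absolute value at least $c\,l^{-p-d/2}$.

**Fact 2** ([13, Theorem 1], on the sphere). If $\psi\in L_2(\sigma)$ and $(1+\psi)\sigma$ is a probability measure, then
$$W_2(\sigma,(1+\psi)\sigma)^2\le4\|\psi\|_{\dot H^{-1}}^2=4\sum_{l\ge1}\frac{\|P_l\psi\|_2^2}{l(l+d-2)}.$$

**Lemma 5.** *Let $U\subset\mathbb S^{d-1}$ have at most $k$ points, and let $0\le\gamma\le ck^{-s}$. There is a probability measure $\sigma'$ on the sphere such that*
$$\int|\langle u,y\rangle|^p\,d\sigma'(y)\le\kappa(1-\gamma)\quad(u\in U),\qquad W_2(\sigma,\sigma')^2\le C\gamma^2k^s.$$

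*Proof.* **Step 1: a bump with an explicit preimage under $T$.** If $F\ge0$ is homogeneous of degree $-d$, then $\int F\,d\sigma$ is proportional to the volume of $\{F\ge1\}$. Hence, for invertible $M$,
$$\int F(My)\,d\sigma(y)=|\det M|^{-1}\int F\,d\sigma.$$

Fix unit vectors $u,z$ and $\epsilon>0$. Apply this identity with $M=I-(1-\sqrt\epsilon)zz^\top$ and $F(y)=|\langle u,y\rangle|^p|M^{-1}y|^{-p-d}$. Writing $x=\langle z,u\rangle$, we obtain
$$T[G_\epsilon(\langle z,\cdot\rangle)](u)=(1-x^2+\epsilon x^2)^{p/2},\qquad G_\epsilon(\xi)=\frac{\epsilon^{(p+d-1)/2}}{(\xi^2+\epsilon(1-\xi^2))^{(p+d)/2}}. \tag{6}$$

Fix $m=\lceil(p+d)/2\rceil$ and $0<h\le1/2$. Differentiate (6) $m$ times in $\epsilon$ at $\epsilon=h^2$, and multiply by
$$h^{2m-p}\Big/\prod_{j=0}^{m-1}(p/2-j).$$
The product is non-zero because $p$ is not even. The result is an identity $T\psi_z=\phi_z$, where $\psi_z$ is smooth and even, and
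$$\phi_z(u)=x^{2m}\Big(x^2+\frac{1-x^2}{h^2}\Big)^{p/2-m}\ge0.$$

Leibniz's rule gives $|\partial_\epsilon^mG_\epsilon|\le C\epsilon^{-m}G_\epsilon$ on $[-1,1]$. Therefore
$$|\psi_z(y)|\le Ch^{-p-1}\big(1+|\langle z,y\rangle|/h\big)^{-p-d}. \tag{7}$$

If $|u-z|\le h$, then $x\ge7/8$ and $1-x^2\le h^2$. So $\phi_z(u)\ge2c_0$ for a constant $c_0>0$.

Put $\varrho=\min\{|u-z|,|u+z|\}$, which is comparable to $\sqrt{1-x^2}$. For each $j\ge0$,
$$|\nabla^j\phi_z(u)|\le C_jh^{-j}(1+\varrho/h)^{-d}. \tag{8}$$
Indeed, $\phi_z(u)=\Phi(x,(u-xz)/h)$ with $\Phi(x,v)=x^{2m}(x^2+|v|^2)^{p/2-m}$. On the region $|x|\le1$, $x^2+|v|^2\ge1$, every derivative of $\Phi$ is $O((1+|v|)^{p-2m})$, and $2m-p\ge d$.

**Step 2: summing over a net.** Let $Z$ be a maximal $h$-separated subset of $U$. Put $\phi=\sum_{z\in Z}\phi_z$ and $\psi=\sum_{z\in Z}\psi_z$. Then $T\psi=\phi$, and $\phi\ge2c_0$ on $U$.

By (8), the common mean $\bar\phi$ of $\phi$ and $\psi$ is at most $Ckh^{d-1}$. Choose $h=c_1k^{-1/(d-1)}$, with $c_1\le1/2$ small enough that $\bar\phi\le c_0$. Then
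$$k^{-s}\asymp h^{2p+d-2}.$$

Let $r\ge h$. By comparing volumes, a cap of radius $r$ contains at most $C(r/h)^{d-1}$ points of $Z$. Likewise, a band $\{z:|\langle z,y\rangle|\le r\}$ contains at most $Crh^{1-d}$ points. Summing (8) and (7) over dyadic values of $r$ gives
$$\|\nabla^j\phi\|_\infty\le C_jh^{-j},\qquad\|\psi\|_\infty\le Ch^{1-p-d}. \tag{9}$$

Define $\psi_0=(\psi-\bar\phi)/c_0$ and $\sigma'=(1-\gamma\psi_0)\sigma$. Since $p\ge1$, we have $h^{2p+d-2}\le h^{p+d-1}$. So by (9), $\sigma'$ is a probability measure whenever $\gamma\le ck^{-s}$. The first claim of the lemma follows because $T\psi_0\ge1$ on $U$.

**Step 3: the transport cost.** The function $\psi_0$ is even and has mean zero. Facts 1 and 2 give
$$W_2(\sigma,\sigma')^2\le C\gamma^2\sum_{l\ge2}l^{2p+d-2}\|P_l\phi\|_2^2.$$
Fix an integer $j$ with $4j\ge2p+d-2$, so that $(hl)^{2p+d-2}\le1+(hl)^{4j}$. With $\Delta_{\mathbb S}$ the spherical Laplacian, the sum is at most
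$$h^{-(2p+d-2)}\big(\|\phi\|_2^2+h^{4j}\|\Delta_{\mathbb S}^j\phi\|_2^2\big).$$
By (9), this is at most $Ck^s$. ∎

### C.2 Main Proof

Put $\delta=W_1(\mu,\sigma)\le2$. Let $\iota$ be uniform on $\{1,\dots,n\}$. Couple it with $y\sim\sigma$ so that $\mathbb E|a_\iota-y|=\delta$. Assume first that $q>1$.

**Claim 1.** *For $0<\tau\le1$, we have $f^*/n\le(1-\tau)^2+C\delta$.*

*Proof.* Let $X_{ij}=\tau J(\langle a_i,a_j\rangle)/(n\kappa)$. The function $|\langle a_i,\cdot\rangle|^p$ is $p$-Lipschitz on the sphere, so its $\mu$-mean is within $p\delta$ of $\kappa$. It follows that $X/(1+p\delta/\kappa)$ is feasible.

Column $j$ of $AX$ is $\tau(a_j+z_j)$, where
$$z_j=\kappa^{-1}\int uJ(\langle u,a_j\rangle)\,d(\mu-\sigma)(u).$$
The same Lipschitz bound gives $|\langle z_j,a_j\rangle|\le C\delta$.

For $x,x'\in[-1,1]$ with $x\ne0$, we have $|J(x)-J(x')|\le C|x-x'|/|x|$. This follows from $|J|\le1$ when $|x-x'|\ge|x|/2$, and from the mean value theorem otherwise.

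Apply it with $x=\langle y,a_j\rangle$ and $x'=\langle a_\iota,a_j\rangle$. The event $|x|\le\sqrt\delta$ has probability at most $C\sqrt\delta$, so $|z_j|\le C\sqrt\delta$. Thus
$$|(1-\tau)a_j-\tau z_j|^2\le(1-\tau)^2+C\delta.$$
Rescaling $X$ to make it feasible changes $f/n$ by at most $C\delta$. ∎

**The certificate.** Fix a non-empty set $S$ of at most $k$ rows. Apply Lemma 5 to $U=\{a_i:i\in S\}$. Extend the coupling by $y'\sim\sigma'$ with $\mathbb E|y-y'|^2=W^2$, where $W=W_2(\sigma,\sigma')$.

Let column $j$ of $Y$ be $(1-\tau)\,\mathbb E[y'\mid\iota=j]$. Since $\langle y,y'\rangle=1-|y-y'|^2/2$,
$$\langle Y,A\rangle\ge n(1-\tau)(1-W^2/2-\delta).$$
Jensen's inequality gives $\|Y\|_F^2\le n(1-\tau)^2$. It also gives, for $i\in S$,
$$\beta\|Y^\top a_i\|_p\le\beta(1-\tau)\big(n\kappa(1-\gamma)\big)^{1/p}\le n\tau(1-\tau)(1-\gamma/p).$$

By Lemma 1, every feasible $X$ supported on $S$ satisfies
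$$\frac{f(X)}n\ge(1-\tau)^2+(1-\tau)\Big(\frac{2\tau\gamma}p-C\gamma^2k^s\Big)-2\delta. \tag{10}$$
Take $\gamma=c_2\tau k^{-s}$ with $c_2$ small, and subtract the bound of Claim 1. This proves Theorem 3 for $q>1$.

Taking instead $\gamma=0$ and $S=\{1,\dots,n\}$ gives
$$f^*/n\ge(1-\tau)^2-2\delta. \tag{11}$$

**The case $q=1$.** Here $f^*=n(1-\tau)^2$. The value is attained by $\tau I$ and certified by $Y=(1-\tau)A$.

Put $e(y)=1-\max_{i\in S}|\langle a_i,y\rangle|$. Let column $j$ of $Y$ be $(1-\tau)(1+\tau e(a_j))a_j$. Then $\|Y^\top a_i\|_\infty\le1-\tau$ for $i\in S$. Since $0\le e\le1$, Lemma 1 gives
$$f(X)-f^*\ge(1-\tau)\tau^2\sum_j\big(2e(a_j)-(1-\tau)e(a_j)^2\big)\ge(1-\tau)\tau^2\sum_je(a_j).$$

The function $e$ is 1-Lipschitz and equals half the squared distance to $\{\pm a_i:i\in S\}$. Caps of radius $ck^{-1/(d-1)}$ around these points cover at most half the sphere. Hence $\int e\,d\mu\ge ck^{-2/(d-1)}-\delta$. ∎

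## Appendix D: Upper Bound Proof

### D.1 Prerequisites

Here $p$ is any finite exponent. A hyperplane *crosses* a set if it meets the set without containing it.

**Fact 3** (cutting lemma [18], in weighted form [19]). Consider finitely many hyperplanes in $\mathbb R^D$ with non-negative weights of total $w$, and let $r\ge1$. Then $\mathbb R^D$ can be covered by $O_D(r^D)$ relatively open convex cells, each crossed by hyperplanes of total weight at most $w/r$.

The usual statement concerns the interiors of full-dimensional generalized simplices. Take as cells the relative interiors of all their faces. A hyperplane that crosses such a cell also meets the interior of its simplex.

Fix $m=\lceil p\rceil+1$. For $I\subset[-1,1]$, let $E(I)$ be the least uniform error on $I$ in approximating $J$ by a polynomial of degree less than $m$. It is zero when $I$ is a point.

**Lemma 6.** *For $0<h\le1$ there is a probability measure $\chi$ on $\mathbb R$ such that $E(I)\le Ch^{p-1}\chi(I)$ for every open interval $I\subset[-1,1]$ of length at most $h$.*

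*Proof.* For $p=1$, take the point mass at $0$. For $p>1$, take the density proportional to
$$h^{1-p}|x|^{p-2}\min\{1,(h/|x|)^p\}.$$
Its integral is finite and independent of $h$. Let $I$ have length $\ell$ and distance $\varrho$ from $0$.

If $\varrho\le\ell$, then $E(I)\le(2\ell)^{p-1}$. Also $I$ contains an interval of length $\ell/4$ on which $\ell/4\le|x|\le2\ell$. So $\chi(I)\ge c(\ell/h)^{p-1}$, as required.

If $\varrho>\ell$, then $\varrho\le|x|\le2\varrho$ on $I$. Taylor's theorem and $m-1\ge p$ give
$$E(I)\le C\ell^m\varrho^{p-1-m}\le C\ell\varrho^{p-2}\min\{1,(h/\varrho)^p\}\le Ch^{p-1}\chi(I).\qquad∎$$

**Lemma 7.** *Consider finitely many $v_i,z_i\in\mathbb R^d$ and $w_i>0$, with $\|v_i\|_\infty=1$. Let $\omega$ be a finitely supported positive measure on $\{y:\|y\|_1\le1\}$, of total mass $\|\omega\|$. For $k\ge k_0(d,p)$ there is $\theta\ge0$ with at most $k$ non-zero entries such that $\sum_i\theta_iw_i=\sum_iw_i$ and*
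$$\int\Big|\sum_i(\theta_i-1)J(\langle v_i,y\rangle)z_i\Big|^2d\omega(y)\le C\|\omega\|\Big(\sum_i|z_i|\Big)^2k^{-s}.$$

*Proof.* Normalize so that $\|\omega\|=\sum_i|z_i|=1$. Let $h=1/L$ for an integer $L\ge1$, and take $\chi$ from Lemma 6. Let $b_l$ be its $(l-\frac12)/L$ quantile, for $l=1,\dots,L$. Every open interval $I$ then satisfies
$$\chi(I)\le h\big(1+\#\{l:b_l\in I\}\big). \tag{12}$$

**Cells.** In the affine hull of each facet of $[-1,1]^d$, apply Fact 3 to two families:

- the hyperplanes $\langle v,y\rangle=b_l$, each with weight $h\,\omega(\{y\})$;
- the hyperplanes on which one coordinate equals $lh$, for $|l|\le L$, each with weight $h$.

Omit any equation whose left side is constant on the facet. The total weight is at most $1+3d$. We obtain $O(L^{d-1})$ cells, each crossed by weight at most $h/2$. Assign each $v_i$ to one cell containing it.

No grid hyperplane crosses a cell, since it has weight $h$. An occupied cell $Q$ therefore lies in the cube and has $\ell_\infty$-diameter at most $h$. So $I_{Q,y}=\{\langle v,y\rangle:v\in Q\}$ is either a point or an open interval of length at most $h$.

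In the second case, $b_l\in I_{Q,y}$ means that the corresponding hyperplane crosses $Q$. Lemma 6, (12) and $\chi(I)^2\le\chi(I)$ give
$$\int E(I_{Q,y})^2\,d\omega(y)\le Ch^{2p-1}. \tag{13}$$

**Groups.** Make each index with $|z_i|>h^{d-1}$ a singleton group. In each cell, pack the other indices greedily into groups with $\sum|z_i|\le2h^{d-1}$, so that all but one have $\sum|z_i|\ge h^{d-1}$. There are $O(L^{d-1})$ groups in total.

For a group $G$, consider the set of $\theta\in\mathbb R_{\ge0}^G$ satisfying
$$\sum_{i\in G}(\theta_i-1)w_i=0,\qquad\sum_{i\in G}(\theta_i-1)|z_i|=0,\qquad\sum_{i\in G}(\theta_i-1)P(v_i)z_i=0$$
for all polynomials $P$ of degree less than $m$. This is a bounded polytope containing $\mathbf 1$. It is defined by $O(1)$ equations, so its vertices have $O(1)$ non-zero entries. Choose a random vertex with mean $\mathbf 1$, independently for each group.

**Error.** The vectors
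$$\xi_G(y)=\sum_{i\in G}(\theta_i-1)J(\langle v_i,y\rangle)z_i$$
are independent and have mean zero. They vanish for singleton groups.

For any other group in a cell $Q$, subtracting the best polynomial approximation of $J$ gives $|\xi_G(y)|\le4h^{d-1}E(I_{Q,y})$. By (13),
$$\mathbb E\int\Big|\sum_G\xi_G\Big|^2d\omega\le CL^{d-1}h^{2d-2}h^{2p-1}=Ch^{2p+d-2}.$$

Some outcome satisfies this bound, and every outcome has at most $C'L^{d-1}$ non-zero entries. Take the largest $L$ with $C'L^{d-1}\le k$. ∎

### D.2 Main Proof

Use the notation of Lemma 2 for $X=X^*$, and consider only the indices with $w_i>0$.

**Small $k$.** Put all the weight on the row that minimizes $|a_i|\|X^{(i)}\|_2/w_i$, and call the result $X'$. Both $\|AX'\|_F$ and $\|AX\|_F$ are at most $\sum_i|a_i|\|X^{(i)}\|_2\le V$. Lemma 2(iii) gives $\Delta_1\le4V^2$. We may therefore assume $k\ge k_0$.

**The case $1<q<\infty$.** Put $\bar p=(p-1)\bar q\ge1$. Choose an Auerbach basis $b_1,\dots,b_{d'}$ of the subspace $\{R^\top u:u\in\mathbb R^d\}$ of $\ell_{\bar p}^n$. This means that $\|b_l\|_{\bar p}=1$ and $\max_l|x_l|\le\|\sum_lx_lb_l\|_{\bar p}$ for all $x$.

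Let $v_i$ be the coordinate vector of $R^\top a_i/\lambda$ in this basis. Let $y_j$ collect the $j$-th entries of the basis vectors. Pad both with zeros to length $d$. By (3),
$$X_{ij}=w_iJ(\langle v_i,y_j\rangle),\qquad w_i\|v_i\|_\infty^{p-1}\le w_i\|R^\top a_i/\lambda\|_{\bar p}^{p-1}=\|X^{(i)}\|_{\bar q}.$$
The triangle inequality gives $\sum_j\|y_j\|_1^{\bar p}\le d^{\bar p}$. By Hölder's inequality,
$$\sum_j\|y_j\|_1^{2p-2}\le d^{2p-2}n^{1-2/\bar q}.$$

Apply Lemma 7 to the directions $v_i/\|v_i\|_\infty$, the vectors $z_i=w_i\|v_i\|_\infty^{p-1}a_i$ and the weights $w_i$. Let $\omega$ place mass $\|y_j\|_1^{2p-2}$ at $y_j/\|y_j\|_1$ for each $y_j\ne0$.

By the homogeneity of $J$, the integral in Lemma 7 equals $\|A\operatorname{diag}(\theta)X-AX\|_F^2$. Lemma 2(iii) then gives $\Delta_k\le CV^2k^{-s}$.

**The case $q=\infty$.** Each column of $AX$ lies in the zonotope $\sum_iw_i[-a_i,a_i]$. Every vertex of this zonotope has the form $\sum_iw_i\operatorname{sign}(\langle a_i,y\rangle)a_i$ with $\|y\|_1=1$. So there are finitely supported probability measures $\omega_j$ such that
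$$\tilde X_{ij}=w_i\int\operatorname{sign}(\langle a_i,y\rangle)\,d\omega_j(y)$$
satisfies $A\tilde X=AX$.

The row norms of $\tilde X$ are at most $w_i$, so it is a minimizer. They must sum to $\beta$, so they equal $w_i$. Apply Lemma 7 with $v_i=a_i/\|a_i\|_\infty$, $z_i=w_ia_i$ and $\omega=\sum_j\omega_j$. Jensen's inequality and Lemma 2(iii) give
$$\Delta_k\le Cn\Big(\sum_iw_i|a_i|\Big)^2k^{-s}=CV^2k^{-s}.$$

**The last assertion.** If $q\ge2$ and all $|a_i|\le1$, then $V\le\beta n^{1/2-1/q}$. When $f^*=0$, apply the bound at radii increasing to the least radius with value zero, as in Appendix A. The sparse solutions obtained remain feasible at radius $\beta$. ∎

### D.3 Proof of Corollary 1

The lower bound in (a) is Theorem 3. For the upper bound, let $q>1$ and allow constants to depend on $\tau$.

If $c_\tau$ is small, (11) gives $f^*\ge\frac34(1-\tau)^2n$. By Claim 1, the optimal value at radius $\beta_1$ is at most $\frac14(1-\tau)^2n$. Lemma 1 with $Y=R$ shows that the latter value is at least $f^*-2(\beta_1-\beta)\lambda$. Hence
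$$\lambda\ge cn/\beta_1\ge cn^{1/p}.$$

Setting a column of $X^*$ to zero preserves feasibility, so $|r_j|\le1$. By (3), $|X^*_{ij}|\le w_i\lambda^{1-p}$, and this bound is immediate for $q=\infty$. Thus $V\le\sqrt n\,\beta\lambda^{1-p}\le C\sqrt n$. Theorem 4 gives $\Delta_k\le Cnk^{-s}$.

For $q=1$, choose at most $k$ data points that form a $Ck^{-1/(d-1)}$-net of the data. Represent each $a_j$ by $\tau a_i$, where $a_i$ is its nearest net point. This is feasible, and
$$|a_j-\tau a_i|^2=(1-\tau)^2+\tau|a_j-a_i|^2.$$
So $\Delta_k\le Cnk^{-2/(d-1)}$.

For (b), the upper bound is Theorem 4. The lower bound is (a) with $\tau=1/2$, where $\beta^2n^{1-2/q}=\kappa^{-2/p}n/4$. Suitable data exist for every $k$ by Remark 1. ∎
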